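# The Value of Convex Games in Finite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the minimax regret $V_T$ of the convex-Lipschitz game in every $d$-dimensional normed space, up to an additive error that tends to zero. Let $G$ be the value of the corresponding Brownian game at time one. For all $T\ge d$,
$$T-Cd\log(eT/d)\ \le\ (V_T/G)^2\ \le\ T+1+\tfrac14\log T,$$
where $C$ is an absolute constant. Thus $V_T=(1+o(1))G\sqrt T$ as soon as $T/d\to\infty$, uniformly over all norms and all convex decision sets. This threshold is optimal. The upper bound is achieved by an average of Mirror Descent iterates with one fixed regularizer. As a consequence, the martingale type 2 constant of a $d$-dimensional space is attained, up to an absolute factor, on martingales with $d$ steps. This is a martingale analogue of a theorem of Tomczak-Jaegermann.

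## 1 Introduction

How does the geometry of a normed space determine the regret of an online learner? Sridharan and Tewari [1] answered this question at the level of exponents: the minimax regret $V_T$ against convex Lipschitz losses is governed by the martingale type of the dual space.¹ In finite dimensions the exponent is always $1/2$. The geometry then shows only in the coefficient of $\sqrt T$ and in the number of rounds needed to reach the $\sqrt T$ regime. The last section of [1] points to this interplay between dimension and horizon for $\ell_q^d$.

We settle both matters for all norms. The coefficient is a Brownian version $G$ of the martingale type 2 constant, and the regime is reached after about $d$ rounds. More precisely, $T$ rounds of the game are worth as much as $T\pm O(d\log(eT/d))$ units of time in a continuous game. In particular, every finite-dimensional game satisfies
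$$V_T=G\sqrt T+O(\log T/\sqrt T).$$
The expansion has no constant term, and no smoothness of the norm is needed. It applies, for instance, to prediction with any fixed number of experts.

The closest general results concern the optimality of Mirror Descent. Srebro et al. [2] proved optimality up to a logarithmic factor. Gatmiry et al. [3] found a regularizer that is within a constant factor of the asymptotic coefficient of $\sqrt T$. We attain that coefficient exactly, and we show that it already describes the game when $T\gg d$. Exact values are known for Euclidean balls [4], and the transition at $T\approx d$ is known up to constants for $\ell_q$ balls with $q>2$ [5]. For general norms, the covering bounds of [6] locate the transition up to polylogarithmic factors. For independent signs, the fact that $d$ vectors suffice is Tomczak-Jaegermann's theorem [7].

The existence of Brownian limits for such problems is known. See Peng's central limit theorem [8], Rokhlin [9] for sequential Rademacher complexity, Drenska and Kohn [10] for experts, and Gensbittel [11] for games with incomplete information. The difficulty is quantitative, because the limiting Bellman equation is degenerate and one cannot count on a smooth solution. To our knowledge, the general convergence estimates [12, 13] give no relative error better than $T^{-1/2}$, with constants that depend on the problem. For experts, explicit potentials match at leading order for small numbers of experts [14]. Our relative error is $O((d/T)\log(eT/d))$ with an absolute constant.

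Like Krylov [12], we smooth a supersolution of the Bellman equation. The new step replaces Taylor expansion by division of Fourier symbols. After Gaussian smoothing, a nonnegative function remains nonnegative, up to an exponentially small error, under a large class of analytic multipliers. This lets us convert the discrete Bellman inequality into other inequalities at almost no cost.

Section 2 defines the games, and Section 3 states the main theorem and its consequences. Section 4 gives the player's strategy and Section 5 proves the lower bound. Section 6 lists open questions. Three auxiliary lemmas are proved in the appendix.

¹ The technical report states the result with Rademacher type. Martingale type is needed in general, as in the conference version and in [2].

## 2 Preliminaries

### 2.1 Regret and Minimax Value

Let $\mathfrak B=(\mathbb R^d,\|\cdot\|)$, and let $\mathcal X$ be the unit ball of the dual norm $\|\cdot\|_\star$. Let $\mathcal W\subset\mathfrak B$ be any compact convex set with more than one point, and put $h(y)=\max_{w\in\mathcal W}\langle w,y\rangle$. When $\mathcal W$ is the unit ball, $h=\|\cdot\|_\star$.

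In round $t$ the player chooses $w_t\in\mathcal W$, and the adversary then chooses a convex 1-Lipschitz loss. Replacing a loss by a tangent at $w_t$ can only increase regret. It therefore suffices to consider the losses $w\mapsto-\langle w,x_t\rangle$ with $x_t\in\mathcal X$.

**Definition 1.** *The minimax value is*
$$V_T=\inf_{w_1}\sup_{x_1}\cdots\inf_{w_T}\sup_{x_T}\Big[h\Big(\sum_{t=1}^Tx_t\Big)-\sum_{t=1}^T\langle w_t,x_t\rangle\Big].$$

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute.

### 2.2 Dyadic and Brownian Martingales

A *dyadic martingale of length $n$* is a sum $M=\sum_{t\le n}\epsilon_tx_t(\epsilon_1,\dots,\epsilon_{t-1})$, where the $\epsilon_t$ are independent fair signs and $x_t\in\mathcal X$. For $\lambda\ge0$ define
$$S_\lambda f(y)=\sup_{x\in\mathcal X}\tfrac12\big(f(y+\lambda x)+f(y-\lambda x)\big).$$
This operator is monotone and commutes with adding constants. By backward induction,
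$$S_\lambda^nh(y)=\sup_M\mathbb E\,h(y+\lambda M),\tag{1}$$
where $M$ ranges over dyadic martingales of length $n$. Hence $S^n_\lambda h(y)$ is convex in $y$, and it is convex and nondecreasing in $\lambda$.

Put $H_n=S_1^nh$ and $R_n=H_n(0)$, so that $S_\lambda^nh(0)=\lambda R_n$. The player's expected gain against a dyadic martingale is zero, so $R_n\le V_n$.

**Lemma 2.** *(a) We have $0\le H_n-H_{n-1}\le R_n/n$. In particular, $R_n/n$ is nonincreasing.*

*(b) If $f$ is convex and $k\ge3\lambda^2$ is an integer, then $S_\lambda f\le S_1^kf$.*

Let $B$ be a standard one-dimensional Brownian motion.

**Definition 3.** *For $a\ge0$ let*
$$U(a,y)=\sup\ \mathbb E\,h\Big(y+a\int_0^1x_s\,dB_s\Big),$$
*where the supremum is over predictable $\mathcal X$-valued processes. The Brownian value is $G=U(1,0)$.*

We have $0<G<\infty$. By scaling, the value of the Brownian game with horizon $t$ is $G\sqrt t$.

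## 3 Convex-Lipschitz and Linear Games

**Theorem 4.** *For every $d$, every $\mathfrak B$ and $\mathcal W$ as above, and every $T\ge d$,*
$$T-Cd\log(eT/d)\ \le\ (R_T/G)^2\ \le\ (V_T/G)^2\ \le\ T+1+\tfrac14\log T.$$
*The upper bound holds for all $T\ge1$.*

The upper bound is proved in Section 4 and the lower bound in Section 5.

**Corollary 5.** *For all $T\ge d$,*
$$|V_T-G\sqrt T|\le CG\,\frac{d\log(eT/d)}{\sqrt T}\qquad\text{and}\qquad cG\sqrt T\le R_T\le V_T\le2G\sqrt T.$$
*In particular, $V_T\asymp\sqrt{T/d}\;V_d$.*

*Proof.* The first bound follows from Theorem 4, since $\log(eT)\le d\log(eT/d)$. The theorem also gives an absolute integer $k$ such that $R_T\ge G\sqrt T/2$ for $T\ge kd$. For $d\le T\le kd$, Lemma 2(a) gives $R_T\ge TR_{kd}/(kd)\ge G\sqrt T/(2\sqrt k)$. □

Taking $\mathcal W$ to be the simplex and $\mathcal X=[-\frac12,\frac12]^d$ gives the game with $d$ experts and losses in $[0,1]$.

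Next, let $M_p$ be the M-type $p$ constant of $\mathfrak B^\star$ [1, 15]. This is the least constant such that
$$\mathbb E\Big\|\sum_tz_t\Big\|_\star\le M_p\Big(\sum_t\mathbb E\|z_t\|_\star^p\Big)^{1/p}$$
for all martingale difference sequences $(z_t)$, of any length.

**Corollary 6.** *Let $\mathcal W$ be the unit ball of $\mathfrak B$. Then $M_2\asymp G\asymp R_d/\sqrt d$. Consequently, for $1\le p\le2$ and all $T$,*
$$M_2\le CM_p\,d^{1/p-1/2}\qquad\text{and}\qquad V_T\le CM_p\,d^{1/p-1/2}\sqrt T.$$

*Proof.* By Lemma 8 below, for every $a>0$,
$$\mathbb E\Big\|\sum_tz_t\Big\|_\star\le\mathbb E\,U\Big(a,\sum_tz_t\Big)\le aG+\frac G{2a}\sum_t\mathbb E\|z_t\|_\star^2.$$
Optimizing over $a$ gives $M_2\le\sqrt2\,G$. Corollary 5 gives $G\le CR_d/\sqrt d$. Finally, $R_d\le M_pd^{1/p}$ by definition. □

This gives the trade-off between dimension and horizon for every norm. The next example shows that a loss of order $d$ rounds really occurs.

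**Proposition 7.** *Let $\mathfrak B=\ell_\infty^d$ and $\mathcal W=[-1,1]^d$, with $4\mid d$. If $T=d(k+\frac12)^2$ for an integer $k\ge1$, and $T(1+\frac14\log d)\le d^2/25$, then $(V_T/G)^2\le T-d/5$.*

*Proof.* Let $\phi$ be the piecewise linear function equal to $(s^2+k^2+k)/(2k+1)$ at integers $|s|\le k$, and to $|s|$ for $|s|\ge k$. It is convex and 1-Lipschitz, it dominates $|s|$, and its second differences with step one are at most $2/(2k+1)$.

When the past moves sum to $y$, play $w_i=\frac12(\phi(y_i+1)-\phi(y_i-1))$. The convex function
$$x\mapsto\sum_i\big(\phi(y_i+x_i)-\phi(y_i)\big)-\langle w,x\rangle$$
is at most $1/(2k+1)$ at the points $\pm e_i$, and hence on $\mathcal X$. Summing over rounds,
$$V_T\le\frac{d(k^2+k)+T}{2k+1}=\sqrt{dT}\Big(1-\frac d{8T}\Big).$$
So $V_T^2\le d(T-0.24d)$. Since $R_d=d$, Theorem 4 gives $G^2\ge d^2/(d+1+\frac14\log d)$. Dividing proves the claim. □

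## 4 Strategy for the Player

We write $\nabla$ for the gradient in $y$, and $\partial_x$ for the derivative in $y$ along $x$.

**Lemma 8.** *(a) $U$ is jointly convex, and $h\le U(a,\cdot)\le h+aG$.*

*(b) The function $u(t,y)=U(\sqrt t,y)$ is a uniform limit of smooth functions $u_\delta$ that are convex in $y$ and satisfy $\nabla u_\delta\in\mathcal W$ and $\frac12\partial_x^2u_\delta\le\partial_tu_\delta$ for all $x\in\mathcal X$.*

*(c) For $a>0$, $U(a,\cdot)$ is differentiable, and*
$$U(a,y+z)\le U(a,y)+\langle\nabla U(a,y),z\rangle+\frac G{2a}\|z\|_\star^2.$$

*Proof.* A supremum of convex functions is convex. Jensen's inequality and the sublinearity of $h$ give, for $a'\ge a$,
$$0\le U(a',y)-U(a,y)\le(a'-a)G,\qquad U(a,y+z)\le U(a,y)+h(z).\tag{2}$$
This proves (a).

The Brownian adversary may play a constant $x$ for time $s$ and then continue almost optimally. As $h$ is Lipschitz, countably many continuations suffice. Thus
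$$\mathbb E\,u(t,y+B_sx)\le u(t+s,y).$$
Let $u_\delta$ be the average of $u(t+t',y+y')$ against a smooth probability density supported in $(0,\delta)\times\{|y'|<\delta\}$. It satisfies the same inequality. Letting $s\downarrow0$ gives the differential inequality in (b). The other claims in (b) follow from (2).

By (2) we also have $0\le\partial_x^2u_\delta\le2\partial_tu_\delta\le G/\sqrt t$. Letting $\delta\to0$ proves (c). □

Define the regularizer $\Psi(w)=\sup_y\{\langle w,y\rangle-U(1,y)\}$. By Lemma 8 and convex duality, $\Psi$ has domain $\mathcal W$, takes values in $[-G,0]$ there, and is $1/G$-strongly convex. Since $U(a,y)=aU(1,y/a)$,
$$\nabla U(a,y)=\operatorname*{argmax}_{w\in\mathcal W}\{\langle w,y\rangle-a\Psi(w)\}.$$
This is the lazy Mirror Descent iterate with step size $1/a$. The player averages it over $a$, with weights that do not depend on the game.

Let $\gamma$ be a standard Gaussian variable. Define
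$$a_0=0,\qquad a_n=\frac{\mathbb E|1+a_{n-1}\gamma|}{\mathbb E|\gamma|},\qquad \tau_n=\inf\big\{s:\ a_{n-1}|B_s|\ge\sqrt{a_n^2-s}\big\}.$$
Then $\tau_n\le a_n^2$ and $\sqrt{a_n^2-\tau_n}=a_{n-1}|B_{\tau_n}|$. The strong Markov property gives
$$a_n\mathbb E|\gamma|=\mathbb E|B_{a_n^2}|=\mathbb E|B_{\tau_n}|\cdot\mathbb E|1+a_{n-1}\gamma|.$$
Therefore
$$\mathbb E|B_{\tau_n}|=1,\qquad \mathbb E\sqrt{a_n^2-\tau_n}=a_{n-1}.\tag{3}$$
Let $\ell$ be the local time of $B$ at zero, normalized so that $|B|-\ell$ is a martingale. By (3), the formula
$$\int f\,d\pi_n=\mathbb E\int_0^{\tau_n}f\big(\sqrt{a_n^2-s}\big)\,d\ell_s$$
defines a probability measure $\pi_n$ on $(0,a_n]$. Reflected Brownian motion and square-root boundaries were used for two experts by Harvey et al. [16].

**Algorithm 1** Averaged Mirror Descent (Parameters: $T$, $\Psi$)

> **for** $t=1$ to $T$ **do**
>
> &emsp; $y\leftarrow x_1+\dots+x_{t-1}$
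>
> &emsp; Play $w_t=\int\operatorname{argmax}_{w\in\mathcal W}\{\langle w,y\rangle-a\Psi(w)\}\ \pi_{T-t+1}(da)$ and receive $x_t$
>
> **end for**

**Theorem 9.** *The regret of Algorithm 1 is at most $a_TG$, and $a_T^2\le T+1+\frac14\log T$.*

*Proof.* Fix $n$, $y$ and $x\in\mathcal X$. Apply the Itô–Tanaka formula to $u_\delta(a_n^2-s,\,y+|B_s|x)$. The $ds$ term is nonpositive by Lemma 8(b). The local time increases only when the spatial argument equals $y$. Hence
$$\mathbb E\,u_\delta(a_n^2-\tau_n,\,y+|B_{\tau_n}|x)\le u_\delta(a_n^2,y)+\Big\langle\int\nabla u_\delta(a^2,y)\,\pi_n(da),\,x\Big\rangle.$$
Let $\delta\to0$. The gradients are bounded, and they converge because the functions are convex with a differentiable limit. By Jensen's inequality, joint convexity and (3),
$$U(a_{n-1},y+x)\le U(a_n,y)+\Big\langle\int\nabla U(a,y)\,\pi_n(da),\,x\Big\rangle.$$
Summing over rounds gives $h(\sum_tx_t)\le a_TG+\sum_t\langle w_t,x_t\rangle$.

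For $b>0$,
$$\mathbb E|1+b\gamma|=b\,\mathbb E|\gamma|+\int_0^1\mathbb P(|\gamma|\le s/b)\,ds\le\Big(b+\frac1{2b}\Big)\mathbb E|\gamma|.$$
Thus $a_1^2=\pi/2$, and $a_n^2\le a_{n-1}^2+1+1/(4a_{n-1}^2)$ for $n\ge2$. The right side is increasing for $a_{n-1}\ge1$. Induction gives $a_n^2\le n-1+\frac\pi2+\frac14\sum_{j<n}\frac1j$, which implies the stated bound. □

## 5 Lower Bound for the Adversary

We first smooth the value functions $H_n$ and derive two families of inequalities from the Bellman recursion. One family produces a single horizon $m$, comparable to $T$, at which $R_m$ is almost $G\sqrt m$. The other transfers the estimate from $m$ to $T$.

Throughout, $L$ is an integer larger than an absolute constant, and
$$\beta=2G/\sqrt d,\qquad \varepsilon=\beta e^{-c_0L}.$$
Here $c_0>0$ is an absolute constant small enough for all the estimates below. By Theorem 9, $R_d/d\le\beta$.

### 5.1 Smoothing in Space

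A Gaussian that is wide in every direction of $\mathcal X$ costs the adversary only $O(dL)$ rounds.

**Lemma 10.** *There is a centered Gaussian vector $Z$ with $\operatorname{Cov}Z\succeq Lxx^\top$ for all $x\in\mathcal X$, such that $\mathbb E H_n(Z)\le(1+8dL/n)R_n$ for all $n\ge1$.*

For integers $n\ge d$ put $\bar H(n,y)=\mathbb E H_n(y+Z)$, and interpolate linearly in $n$. For real $n<d$ put $\bar H(n,y)=\bar H(d,y)-\beta(d-n)$. Then $\bar H$ is convex and smooth in $y$, and $\bar H(n,\cdot)\ge H_n$ for integers $n\ge d$. For all real $n$,
$$0\le\partial_n\bar H\le\beta,\qquad S_1\bar H(n,\cdot)\le\bar H(n+1,\cdot).\tag{4}$$
These follow from Lemma 2(a) and $S_1H_n=H_{n+1}$. For $n<d$ one uses $S_1H_d\le H_d+\beta$.

### 5.2 Dividing the Bellman Inequality

A Schwartz kernel $K$ on $\mathbb R^k$ acts on functions of polynomial growth by $Kf(z)=\int K(u)f(z+u)\,du$. Its *symbol* is $\int K(u)e^{i\omega\cdot u}du$. Composing kernels multiplies their symbols. A *$\rho$-cutoff* is a smooth even function $\chi:\mathbb R^k\to[0,1]$ that equals one on $[-\rho/2,\rho/2]^k$ and vanishes outside $[-\rho,\rho]^k$.

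**Lemma 11.** *Let $k\in\{1,2\}$ and $\Gamma\ge1$. Let $q$ and $\eta$ be holomorphic and bounded by $\Gamma$ on the polydisc of radius $1/\Gamma$ in $\mathbb C^k$, and real at real points. Assume*
$$q(0)=0,\qquad \nabla^2q(0)\succeq I/\Gamma,\qquad \eta(0)\ge1/\Gamma.$$
*Let $\chi$ be a $\rho$-cutoff with $\rho\le\rho_0(\Gamma)$. For $v\ge1$, let $K$ have symbol $\chi(\omega)\eta(i\omega)e^{vq(i\omega)}$, and put $\mu=v\nabla q(0)$. The following hold with constants depending only on $\Gamma$ and $\chi$.*

*(a) $\int|K|\le C$, and the negative part of $K$ has integral at most $Ce^{-cv}$.*

*(b) Suppose $k=1$, $\eta=1$ and $0<r\le v$. There is a random variable $N$ with $|N|\le r$ and $\mathbb EN^2\le Cv$ such that every $b$-Lipschitz $f$ satisfies*
$$|Kf(n)-\mathbb Ef(n+\mu+N)|\le Cb\sqrt v\,e^{-cr^2/v}.$$
*Moreover, $|\mathbb EN|\le C\sqrt v\,e^{-cr^2/v}$.*

Define entire functions $\varphi_0(\theta)=\theta$ and $\varphi_\lambda(\theta)=\cosh(\lambda\sqrt{2\theta})$ for $\lambda>0$. Define also
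$$D_{0,x}f=\tfrac12\partial_x^2f,\qquad D_{\lambda,x}f(y)=\tfrac12\big(f(y+\lambda x)+f(y-\lambda x)\big)\quad(\lambda>0).$$
On a line $s\mapsto y+sx$, the operator $D_{\lambda,x}$ multiplies $e^{\xi s}$ by $\varphi_\lambda(\xi^2/2)$.

Near zero, let $\psi$ be the holomorphic solution of $\varphi_1(\psi(\zeta))=e^\zeta$ with $\psi(0)=0$. Put $A_\lambda=\varphi_\lambda\circ\psi$. Since $\log\varphi_1(\theta)=\theta-\theta^2/3+\cdots$,
$$\psi(\zeta)=\zeta+\frac{\zeta^2}3+\cdots,\qquad -\log A_\lambda(\zeta)=-\lambda^2\zeta+\frac{\lambda^4-\lambda^2}3\zeta^2+\cdots\quad(\lambda>0).\tag{5}$$
The key identity is
$$A_\lambda(\zeta)-\varphi_\lambda(\xi^2/2)=\eta_\lambda(\zeta,\xi)\,(e^\zeta-\cosh\xi).\tag{6}$$
Here $\eta_\lambda$ is the ratio of the divided differences of $\varphi_\lambda$ and $\varphi_1$ at the points $\psi(\zeta)$ and $\xi^2/2$. It is holomorphic near the origin, and $\eta_\lambda(0,0)=\varphi_\lambda'(0)>0$. The last factor in (6) is the symbol of the Bellman inequality in (4).

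We use Lemma 11 in two situations:

- $k=2$, $q=(\zeta^2+\xi^2)/2$ and $\eta=\eta_\lambda$, with $\lambda\in\{0\}\cup[2,5]$.
- $k=1$, $\eta=1$, and $q$ a convex combination of $\zeta^2/2$, $\psi$ and $-\log A_\lambda$, with $\lambda\in[2,5]$.

By (5) and compactness, one absolute $\Gamma$ covers all these cases. Fix $\rho=\rho_0(\Gamma)/2$ and a $\rho$-cutoff $\chi$ on $\mathbb R$.

Let $[A]$ denote the kernel with symbol $\chi(\omega/2)A(i\omega)$, acting in the variable $n$. On functions with spectrum in $[-\rho,\rho]$, we have $[A][A']=[AA']$, and $[1]$ is the identity.

Put $g(\zeta)=e^{L\zeta^2/2}$. Let $F^\circ$ be obtained from $\bar H$ by applying the kernel with symbol $\chi(\omega)g(i\omega)$ in $n$, and let $F=[g]F^\circ$. By (4) and Lemma 11 with $v=2L$ and $r=L$, the function $F$ is $O(\beta)$-Lipschitz in $n$, and
$$\bar H(n-L,y)-O(\varepsilon)\le F(n,y)\le\bar H(n+L,y)+O(\varepsilon).\tag{7}$$

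**Proposition 12.** *Suppose either $\lambda=0$ and $E=e^{t\psi}$ with $t\ge0$, or $\lambda\in[2,5]$ and $E=A_\lambda^{-j}$ with $j\ge0$. Then, for all $x\in\mathcal X$ and at every point,*
$$[E]\big([A_\lambda]F-D_{\lambda,x}F\big)\ge-O(\varepsilon).$$

*Proof.* Put $Q=[A_\lambda]F^\circ-D_{\lambda,x}F^\circ$. The expression to be bounded is $[gE]Q$. Lemma 11(a) applies to $[gE]$ with $v\ge L$. So it suffices to prove
$$-O(\varepsilon)\le Q\le O(\beta).\tag{8}$$

Fix $x$ and $y$. By Lemma 10, $Z$ has the law of $\sqrt L\gamma x+Z'$, where $Z'$ is a centered Gaussian vector independent of $\gamma$. Define $\bar H'$ like $\bar H$, with $Z'$ in place of $Z$, and put $f(n,s)=\bar H'(n,y+sx)$. Convexity and (4) hold for $\bar H'$ too. Hence
$$0\le f(n+1,s)-\tfrac12\big(f(n,s+1)+f(n,s-1)\big)\le\beta.\tag{9}$$
The second differences of $f(n,\cdot)$ with step one are likewise at most $2\beta$. Summing them and using convexity, we get for $z\ge0$
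$$0\le f(n,s+z)+f(n,s-z)-2f(n,s)\le2\beta\lceil z\rceil^2.\tag{10}$$

The function $Q(n,y+sx)$ is obtained from $f$ by the kernel with symbol
$$\chi(\omega)\,e^{-L(\omega^2+\omega'^2)/2}\,\big(A_\lambda(i\omega)-\varphi_\lambda(-\omega'^2/2)\big).$$
Split this symbol using $1=\chi(\omega')+(1-\chi(\omega'))$.

By (6), the first part amounts to applying the kernel with symbol
$$\chi(\omega)\chi(\omega')\,\eta_\lambda(i\omega,i\omega')\,e^{-L(\omega^2+\omega'^2)/2}$$
to the function in (9). By Lemma 11(a), the result lies between $-O(\varepsilon)$ and $O(\beta)$.

The second part is a difference of two products of a kernel in $n$ and a kernel in $s$. The kernels in $n$ have compactly supported symbols whose first two derivatives are $O(L)$, so their $L^1$ norms are $O(L)$. The kernels in $s$ have symbol $(1-\chi(\omega'))e^{-L\omega'^2/2}$ multiplied by $1$, $-\omega'^2/2$ or $\cos\lambda\omega'$. They are even and have integral zero. Four integrations by parts bound them by $Ce^{-cL}/(1+s^4)$. By (10), the second part is at most $CL\beta e^{-cL}=O(\varepsilon)$ in absolute value. This proves (8). □

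A related effect, that a wide Gaussian hides unit lattice steps up to exponentially small errors, underlies the fixed point walk of Liu et al. [17].

### 5.3 One Good Horizon

**Lemma 13.** *If $T'\ge1000dL$, some integer $m\in[T'/16,T'/9]$ satisfies*
$$R_m/\sqrt m\ge G\,(1-CdL/T')-C\varepsilon\sqrt{T'}.$$

*Proof.* Put $\Phi(t,y)=([e^{t\psi}]F)(d+L,y)$. This function is smooth, and its $y$-derivatives are bounded on bounded time intervals. Since $A_0=\psi$, Proposition 12 gives
$$\partial_t\Phi-\tfrac12\partial_x^2\Phi\ge-O(\varepsilon)\qquad(x\in\mathcal X).$$
By (7), $\Phi(0,\cdot)\ge h-O(\varepsilon)$. Apply Itô's formula to $\Phi(t-s,\int_0^sx\,dB)$ and take the supremum over integrands. This gives
$$G\sqrt t\le\Phi(t,0)+O((t+1)\varepsilon).$$

Take $t=T'/12-d-L$. The kernel that produces $\Phi(t,\cdot)$ from $\bar H$ has symbol $\chi g^2e^{t\psi}$. Apply Lemma 11(b) with $v=2L+t$, $\mu=t$ and $r=T'/100$. We obtain $|\mathbb EN|\le1$ and
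$$\Phi(t,0)\le\mathbb E\,\bar H(T'/12+N,0)+O(\varepsilon).$$

Let $\varrho$ be the maximum of $R_m/\sqrt m$ over the stated range. By Lemma 10 and the concavity of the square root, $\bar H(n,0)\le\varrho\sqrt n\,(1+128dL/T')$ whenever $|n-T'/12|\le r$. Therefore
$$G\sqrt t\le\varrho\sqrt{t+d+L+1}\,(1+128dL/T')+O(T'\varepsilon).$$
Since $t\ge0.08\,T'$, the claim follows. □

### 5.4 From One Horizon to Every Horizon

We now show that unit steps can imitate steps of any real length $\lambda\in[3,4]$, at a cost of $\lambda^2$ rounds each. The number of rounds used fluctuates. We absorb the fluctuation by adjusting $\lambda$ each time half of the remaining steps have been made. By convexity in $\lambda$, each adjustment costs only $O(1)$ rounds.

**Lemma 14.** *There is an absolute constant $\kappa$ such that, for integers $m\ge L$ and $\lambda\in[3,4]$,*
$$\bar H(\lambda^2m+d+152L+\kappa\log_2m,\ 0)\ge\lambda R_m-O(m\varepsilon).$$

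*Proof.* Define $m_k=m$ and $m_{i-1}=\lfloor m_i/2\rfloor$, where $k$ is chosen so that $L\le m_0<2L$. Then $2^iL\le m_i<2^{i+1}L$ and $k\le\log_2m$. Put
$$I_i=[3-2^{-i/4},\,4+2^{-i/4}]\subseteq[2,5],\qquad \Delta_i=d+151L+\kappa i.$$
We prove by induction that
$$F(\lambda^2m_i+\Delta_i,\,\cdot)\ge S_\lambda^{m_i}h-e_i\qquad\text{for all }\lambda\in I_i,\tag{11}$$
where $e_0=O(\varepsilon)$ and $e_i=e_{i-1}+O((m_i-m_{i-1})\varepsilon)$. The lemma follows from (11) with $i=k$ and $y=0$, together with (7).

For $i=0$, the left side of (11) is at least $H_{150L}-O(\varepsilon)$ by (7). Lemma 2(b) gives $H_{150L}\ge H_{75m_0}\ge S_\lambda^{m_0}h$.

Let $i\ge1$ and $\lambda\in I_i$. Write $m'=m_{i-1}$, $j=m_i-m'\in\{m',m'+1\}$ and $n=\lambda^2m_i+\Delta_i$. Put $F_l=[A_\lambda^{-l}]F$. Proposition 12 with $E=A_\lambda^{-l-1}$ gives $F_l\ge S_\lambda F_{l+1}-O(\varepsilon)$. Iterating,
$$F(n,\cdot)\ge S_\lambda^jF_j(n,\cdot)-O(j\varepsilon).\tag{12}$$

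Apply Lemma 11(b) to $[A_\lambda^{-j}]$ with $v=j$, $\mu=-\lambda^2j$ and $r=2^{-i/4}m'/6$. Here $v\le2^iL$ and $r^2/v\ge c\,2^{i/2}L$. So, uniformly in $i$, we have $|\mathbb EN|\le1$ and
$$F_j(n,y)\ge\mathbb E\,F(\Lambda^2m'+\Delta_{i-1},\,y)-O(\varepsilon),\qquad \Lambda=\sqrt{\lambda^2+\frac{\kappa+N}{m'}}.\tag{13}$$

We take $L\ge12\kappa$, so that $\kappa\le r$. Then $|\Lambda-\lambda|\le r/m'=2^{-i/4}/6$, which gives $\Lambda\in I_{i-1}$.

Next we check that $\mathbb E\Lambda\ge\lambda$. Write $\Lambda=\lambda\sqrt{1+z}$ with $z=(\kappa+N)/(\lambda^2m')$. Since $\sqrt{1+z}\ge1+z/2-z^2/2$, it suffices to have $\mathbb Ez\ge\mathbb Ez^2$. This holds if
$$\kappa-1\ge\frac{\mathbb E(\kappa+N)^2}{4m'}.$$
The right side is at most $\kappa/12+C$, because $\kappa\le m'/6$ and $\mathbb EN^2\le Cm'$. So a large absolute $\kappa$ works.

By (13), the induction hypothesis, and the convexity and monotonicity in $\lambda$ given by (1),
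$$F_j(n,\cdot)\ge\mathbb E\,S_\Lambda^{m'}h-e_{i-1}-O(\varepsilon)\ge S_\lambda^{m'}h-e_{i-1}-O(\varepsilon).$$
Substituting into (12) proves (11). □

*Proof of Theorem 4.* The upper bound is Theorem 9. For the lower bound, take $L=\lceil C_1\log(eT/d)\rceil$. Choose the absolute constant $C_1$ so that $L$ is large enough for the lemmas above and $c_0L\ge\frac32\log(T/d)$. Then $\log T\le dL$, and
$$T\varepsilon=2G\sqrt T\,\sqrt{T/d}\;e^{-c_0L}\le2G\sqrt T\cdot d/T.$$

We may assume $T\ge C_2dL$ for a large absolute $C_2$, since otherwise the bound is trivial. Put $T'=T-d-152L-\kappa\log_2T$. Then $T'=T-O(dL)$ and $T'\ge1000dL$.

Take $m$ from Lemma 13, and put $\lambda=\sqrt{T'/m}\in[3,4]$. Lemmas 10, 14 and 13, in that order, give
$$\Big(1+\frac{8dL}T\Big)R_T\ \ge\ \bar H(T,0)\ \ge\ \sqrt{T'}\,\frac{R_m}{\sqrt m}-O(T\varepsilon)\ \ge\ G\sqrt T\Big(1-\frac{CdL}T\Big).$$
Squaring yields $(R_T/G)^2\ge T-O(dL)$. □

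## 6 Discussion

Theorem 4 describes every convex-Lipschitz game once the horizon exceeds the dimension. It also identifies near-optimal play for both sides. The player needs one regularizer, and the adversary needs one fair coin per round. Each gives up only $O(Gd\log(eT/d)/\sqrt T)$ against the exact value.

The factor $\log(eT/d)$ separates Theorem 4 from Proposition 7. It comes from the width of the Gaussian in Section 5, and we do not know whether it is necessary. It is also open whether $(V_T/G)^2-T$ stays bounded for each fixed game.

Our results do not give a closed form for $G$ or an efficient way to compute $\Psi$. They do show that a game with $O(d\delta^{-1}\log(1/\delta))$ rounds determines $G$ within a factor $1\pm\delta$, for $\delta\le1/2$. Finally, we used the symmetry of $\mathcal X$ throughout. It would be interesting to find the corresponding statement for gradient sets that are not the ball of a norm.

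## Appendix

*Proof of Lemma 2.* (a) Since $0\in\mathcal X$, we have $H_n\ge H_{n-1}$. Let $M$ be a dyadic martingale of length $n$. Conditionally on $\epsilon_i$, the sum $M-\epsilon_ix_i$ is a dyadic martingale of length $n-1$. Hence $\mathbb Eh(y+M-\epsilon_ix_i)\le H_{n-1}(y)$. Averaging over $i$ and using convexity gives $\mathbb Eh(y+(1-\frac1n)M)\le H_{n-1}(y)$. By sublinearity, $\mathbb Eh(y+M)\le H_{n-1}(y)+R_n/n$.

(b) Let $Y$ be a sum of $k$ fair signs. Hölder's inequality and $\mathbb EY^4\le3k^2$ give $\mathbb E|Y|\ge\sqrt{k/3}\ge\lambda$. The function $s\mapsto\frac12(f(y+sx)+f(y-sx))$ is convex and nondecreasing on $[0,\infty)$. By Jensen's inequality, its value at $\lambda$ is at most $\mathbb Ef(y+Yx)\le S_1^kf(y)$. □

The next proof starts by constructing a volumetric spanner [18], using the exchange argument of [19].

*Proof of Lemma 10.* Choose $x_1,\dots,x_{2d}\in\mathcal X$ to maximize the determinant of $\Sigma=\sum_ix_ix_i^\top$. For $x\in\mathcal X$ put $p=x^\top\Sigma^{-1}x$. Replacing $x_i$ by $x$ multiplies the determinant by
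$$(1+p)(1-x_i^\top\Sigma^{-1}x_i)+(x^\top\Sigma^{-1}x_i)^2,$$
which is at most one. Summing over $i$ gives $(1+p)d+p\le2d$. So $p\le1$, that is, $xx^\top\preceq\Sigma$.

Let $Z=\sqrt L\sum_i\gamma_ix_i$, with independent standard Gaussian variables $\gamma_i$. Condition on the $|\gamma_i|$ and apply Lemma 2(b) to each term. With $k=\sum_i\lceil3L\gamma_i^2\rceil$, Lemma 2(a) gives
$$\mathbb EH_n(Z)\le\mathbb ER_{n+k}\le R_n(1+\mathbb Ek/n).$$
Finally, $\mathbb Ek\le2d(3L+1)\le8dL$. □

The last proof applies the classical saddle point method [20] to a symbol that need not be a characteristic function.

*Proof of Lemma 11.* Translating $K$, we may assume $\nabla q(0)=0$. We show that $K=P+K'$, where
$$0\le P(u)\le Cv^{-k/2}e^{-c|u|^2/v},\qquad \int(1+|u|)\,|K'(u)|\,du\le Ce^{-cv}.\tag{14}$$

Choose $\rho_0$ so that, for real $\theta,\omega\in[-\rho_0,\rho_0]^k$,
$$\operatorname{Re}q(\theta+i\omega)\le q(\theta)-\frac{|\omega|^2}{4\Gamma},\qquad \frac I{2\Gamma}\preceq\nabla^2q(\theta)\preceq CI,\qquad \eta(\theta)\ge\frac1{2\Gamma}.$$
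This is possible by Taylor's theorem and Cauchy's estimates. Fourier inversion gives
$$K(u)=(2\pi)^{-k}\int\chi(\omega)\eta(i\omega)e^{vq(i\omega)-i\omega\cdot u}\,d\omega.$$
This is real, and integration by parts gives
$$|K(u)|\le Cv^8(1+|u|)^{-8}.\tag{15}$$
For bounded $v$, the lemma follows from (15) with $N=0$. So assume $v$ is large.

Let $\Omega=[-\rho/2,\rho/2]^k$. Replacing $\chi$ by the indicator of $\Omega$ changes $K(u)$ by $O(e^{-cv})$. Suppose $\theta\cdot u\ge0$ and $|\theta|\le\theta_0$, where $\theta_0$ is a small constant depending on $\Gamma$ and $\rho$. Move the contour from $i\Omega$ to $\theta+i\Omega$. On the sides $s\theta+i\partial\Omega$, $0\le s\le1$, the integrand is $O(e^{-cv})$. Hence $K(u)=J(\theta,u)+O(e^{-cv})$, where
$$J(\theta,u)=(2\pi)^{-k}\int_\Omega\eta(\theta+i\omega)\,e^{vq(\theta+i\omega)-(\theta+i\omega)\cdot u}\,d\omega$$
is real.

First let $|u|\le\delta v$, for a small constant $\delta$. Choose $\theta$ with $\nabla q(\theta)=u/v$. Then $|\theta|\le\theta_0$, $\theta\cdot u\ge0$, and $vq(\theta)-\theta\cdot u\le-c|u|^2/v$. The linear term in $\omega$ vanishes from the exponent. Substituting $\omega=\omega'/\sqrt v$ gives, uniformly,
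$$J(\theta,u)=(2\pi v)^{-k/2}e^{vq(\theta)-\theta\cdot u}\Big(\frac{\eta(\theta)}{\sqrt{\det\nabla^2q(\theta)}}+O(v^{-1/2})\Big).$$
This is positive for large $v$. Define $P(u)=J(\theta,u)$ in this region and $P(u)=0$ elsewhere.

Now let $|u|>\delta v$. Take $\theta=\theta_1u/|u|$, with a constant $\theta_1\le\theta_0$ so small that $q(\theta)\le\delta\theta_1/2$. Then $|K(u)|\le Ce^{-cv}$. The geometric mean of this bound and (15) is at most $Cv^4e^{-cv/2}(1+|u|)^{-4}$. Integrating over the two regions proves (14), and (a) follows.

For (b), the symbol shows that $K$ has integral one and mean zero. So $\int P=1+O(e^{-cv})$. Let $N'$ have density $P/\int P$, and let $N$ be $N'$ clipped to $[-r,r]$. By (14),
$$\mathbb EN^2\le Cv,\qquad \mathbb E|N-N'|\le C\sqrt v\,e^{-cr^2/v}.$$
After subtracting the constant $f(n)$ from $f$, (14) also gives $|Kf(n)-\mathbb Ef(n+N')|\le Cb\sqrt v\,e^{-cv}$. Since $r\le v$, the first estimate in (b) follows. Taking $f(n)=n$ gives the bound on $\mathbb EN$. □
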